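\documentclass[draftclsnofoot,onecolumn,12pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}
\title{Energy-Efficient Transmission of Non-FIFO Packets with Few Reassembly Buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum-energy offline schedule for packets with arbitrary arrival instants and deadlines interrupts packets, and the receiver needs a buffer for each packet that it has received in part. This paper determines the worst-case cost of having only $k$ such buffers on a time-invariant point-to-point channel. Consider at most $n$ packets and Shannon's power-rate function. To match the unrestricted minimum energy, the bandwidth must be multiplied by exactly the least integer $m$ with $m+m^2+\cdots+m^k\ge n$. With any smaller factor, and no limit on packet sizes, the energy ratio is unbounded. For the power-rate function $r^\alpha$, $\alpha>1$, we find the worst-case energy ratio for all $n$ and $k$, up to factors that depend only on $\alpha$. The same formula holds when $n$ bounds the ratio of the packet sizes instead of their number. For this function and at most $n$ packets, a fixed energy ratio below $2^{\alpha-1}$ needs $\Theta(n)$ buffers, and any fixed ratio of at least $2^{\alpha-1}$ needs $\Theta(\log n)$.
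\end{abstract}

\section{Introduction}
Transmission power is convex in the transmission rate, so a radio saves energy by sending as slowly and as evenly as its deadlines permit. The resulting offline scheduling problem was solved for a common deadline in \cite{UPE}. It was solved in \cite{ZM} for First-In-First-Out (FIFO) packets, whose deadlines are ordered like their arrivals. Zhou and Liu \cite{ZL} dropped the FIFO assumption and gave an optimal scheduler for arbitrary deadlines. Their algorithm coincides with the processor speed-scaling algorithm of Yao, Demers and Shenker \cite{YDS}, whose schedule can be computed in quadratic time \cite{LYY}.

These optimal schedules have a cost that the FIFO case hides. FIFO packets can be sent one after another. A non-FIFO packet may interrupt an earlier packet and be interrupted in turn, and the receiver must keep a reassembly buffer for every unfinished packet. The scheduler of \cite{ZL} may use as many buffers as there are packets. Actual links allow few: Ethernet frame preemption, for example, permits a single level of interruption \cite{Eth}.

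The closest earlier work concerns one buffer, that is, non-preemptive speed scaling with power $r^\alpha$. This problem is NP-hard and has constant-factor approximations \cite{AH,BLL}. Bampis, Lucarelli and Nemparis \cite{BLN} gave an example with $n$ jobs in which forbidding preemption multiplies the energy by $\Omega(n^{\alpha-1})$. Bampis et al.\ \cite{BKLLN} used the tree structure of the preemptive optimum to bound this factor by $(1+\Delta)^\alpha$, where $\Delta$ is the ratio of the largest to the smallest job size. Alon, Azar and Berlin \cite{AAB} also prune such a tree, but they limit the number of interruptions of each job and measure lost throughput at a fixed speed. None of these works treats a general limit on the number of simultaneously unfinished jobs.

In this paper we determine how far the buffer requirement of \cite{ZL} can be reduced, in the offline worst case. We first construct packet sets that are expensive for every schedule with $k$ buffers. We then give a polynomial-time scheduler that matches them. For Shannon's function the tradeoff between buffers and bandwidth is exact (Theorem~\ref{T1}). For $r^\alpha$ the tradeoff between buffers and energy is tight up to constants that do not depend on $k$ (Theorem~\ref{T2}). It also holds in terms of $\Delta$, and already for $k=1$ it lowers the exponent in \cite{BKLLN} from $\alpha$ to the optimal $\alpha-1$. Finally, we show that the number of buffers needed drops from linear to logarithmic exactly at the energy ratio $2^{\alpha-1}$ (Theorem~\ref{T3}).

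Our examples iterate the example of \cite{BLN}. The upper bounds use the forest of \cite{BKLLN,AAB}, heavy and light edges as in \cite{ST}, and the rounding of \cite{LST}. For $m=2$, the counting in Theorem~\ref{T1} is that of Ershov's register bound \cite{Er}.

\section{System Model}
\subsection{Data Flow Model}
There are $N$ packets $P_1,\dots,P_N$, all known in advance. Packet $P_i$ has size $B_i>0$ and life time $[t_{a,i},t_{d,i}]$, where $t_{a,i}<t_{d,i}$. The \emph{size ratio} is $\max_iB_i/\min_iB_i$. A schedule sends at most one packet at a time, and both the packet and the rate $r(t)$ change finitely often. It is \emph{feasible} if every packet is sent completely within its life time.

\begin{Def}
The \emph{span} of a packet in a schedule is the open interval from the start of its first transmission to the end of its last. The \emph{depth} of the schedule is the largest number of spans that have a common point.
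\end{Def}

The depth is the number of reassembly buffers needed, counting the packet now being received.

\subsection{Transmission Model}
Rate $r$ requires power $f(r)$, where $f$ is convex and increasing and $f(0)=0$. We study Shannon's function for the Additive White Gaussian Noise channel,
\begin{equation}\label{shannon}
f(r)=\sigma^2(2^{2r}-1),
\end{equation}
and the power law
\begin{equation}\label{power}
f(r)=r^\alpha,\qquad \alpha>1.
\end{equation}
Multiplying the bandwidth by $c\ge1$ replaces $f(r)$ by $f_c(r)=cf(r/c)$. By Jensen's inequality, sending $B$ bits within an interval of length $s$ costs at least $sf_c(B/s)$. This quantity is nonincreasing in $s$ and in $c$.

\subsection{Problem Formulation}
Let $E^*$ be the minimum of $\int f(r(t))\,dt$ over all feasible schedules. It is attained by sending each $P_i$ at a constant rate $r_i^*$, for a total time $\tau_i=B_i/r_i^*$ \cite{YDS,ZL}. Let $E_{k,c}$ be the infimum of $\int f_c(r(t))\,dt$ over feasible schedules of depth at most $k$, and put $E_k=E_{k,1}$.

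For the power law, let $R_k(n)$ be the supremum of $E_k/E^*$ over sets of at most $n$ packets. Let $\widetilde R_k(n)$ be the supremum over sets of any number of packets with size ratio at most $n$. We write
\[
p=\alpha-1,\qquad q=\frac{\alpha}{\alpha-1}=1+\frac1p,\qquad Q_k=1+q+\cdots+q^{k-1}=p(q^k-1).
\]
Unless stated otherwise, constants depend only on $\alpha$. The notation $x\asymp y$ means that $x/y$ lies between two positive constants.

\section{Off-line Policies of Limited Depth}
\subsection{Necessary Conditions}
We begin with a family of nested packet sets and the conditions that every schedule of depth $k$ must satisfy on them.

\begin{Def}\label{Dtree}
A sequence $\mathbf M=(M_1,\dots,M_h)$ of positive integers defines a tree with levels $0,\dots,h$, in which each node of level $t-1$ has $M_t$ children. Given $0<\epsilon<1$, we attach a packet to each node. The root has life time $[0,1]$, and $\ell_0=1$. If a node of level $t-1$ has life time $[a,a+\ell_{t-1}]$, then its children have life times of length $\ell_t=\epsilon\ell_{t-1}/(M_t+1)$, centered at the points $a+i\ell_{t-1}/(M_t+1)$, $1\le i\le M_t$.
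\end{Def}

The \emph{private time} of a packet is its life time minus those of its children. It makes up at least a fraction $1-\epsilon$ of the life time, and the private times partition $[0,1]$. A \emph{$k$-marking} is a set of edges that contains at most $k-1$ edges of each root-to-leaf path.

\begin{Lem}\label{Lmark}
Give these packets any sizes and take a feasible schedule of depth at most $k$. Mark the edge from $v$ to a child $u$ if the span of $v$ contains the interior of the life time of $u$. The result is a $k$-marking. If a node of level $t-1$ has $j$ marked edges to its children, then its span has length at most $(1+\epsilon)\ell_{t-1}(j+1)/(M_t+1)$.
\end{Lem}
\begin{proof}
If a path had $k$ marked edges, the span of its leaf would lie in $k$ other spans, and the depth would exceed $k$. For the second claim, take a longer span and shorten it by $\ell_t/2$ at each end. What remains is longer than $(j+1)\ell_{t-1}/(M_t+1)$, so it contains the centers of $j+1$ children. The edges to all of them are marked, a contradiction.
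\end{proof}

For the power law, give such a node $v$ the cost
\[
\kappa(v)=\Big(\frac{M_t+1}{j+1}\Big)^p .
\]
A random $k$-marking is \emph{$\rho$-cheap} if, on each of the levels $0,\dots,h-1$, the average of $\kappa$ has expectation at most $\rho^p$. We call $\mathbf M$ \emph{$(k,\rho)$-hard} if no random $k$-marking is $\rho$-cheap. Put $\vol(\mathbf M)=\prod_t(24M_t)$.

\begin{Lem}\label{Lreal}
Let $\mathbf M$ be $(k,\rho)$-hard, and let $f$ be the power law.
\begin{itemize}
\item[(1)] If the tree has at most $n$ nodes, then $R_k(n)>\rho^p$.
\item[(2)] There is a packet set with $E_k/E^*\ge3^{-\alpha}\rho^p$ in which both the number of packets and the size ratio are at most $\vol(\mathbf M)$.
\end{itemize}
\end{Lem}
\noindent Proof: Given in Appendix~\ref{Areal}.

To prove hardness we follow a uniformly random root-to-leaf path $v_0,\dots,v_h$, independent of the marking. Let $X_t$ be the indicator that the edge $v_{t-1}v_t$ is marked, and let $Y_t=X_1+\cdots+X_t$.

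\begin{Lem}\label{Lkey}
For a $\rho$-cheap marking, let $A$ be an event determined by the marking and $v_0,\dots,v_{t-1}$. Then
\begin{equation}\label{key}
\Pr[A,\ X_t=1]\ \ge\ \Pr[A]\Big(\frac{\Pr[A]^{1/p}}{\rho}-\frac1{M_t}\Big).
\end{equation}
In particular, suppose that $\Pr[A]\ge\pi>0$ and $M_t\ge2g$, where $g=\rho\pi^{-1/p}$. Then $\Pr[A,\ X_t=1]\ge\pi/(2g)$.
\end{Lem}
\begin{proof}
Given the marking and $v_{t-1}$, the next edge is marked with probability $j/M_t\ge\kappa(v_{t-1})^{-1/p}-1/M_t$. If $\Pr[A]>0$, then $\mathbb E[\kappa(v_{t-1})\mid A]\le\rho^p/\Pr[A]$. Now apply Jensen's inequality to the convex decreasing function $x^{-1/p}$.
\end{proof}

\subsection{The Trimming Scheduler}
Send the packets at the rates $r_i^*$ in earliest-deadline-first order, with ties broken by a fixed order. This rule meets all deadlines whenever some schedule with the same transmission times does \cite{Horn}. So the resulting \emph{base schedule} is feasible and has energy $E^*$.

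Suppose that $u\ne v$ is sent during the span of $v$. Then $u$ has priority over $v$. Hence $u$ arrived after $v$ started, and $v$ is not sent again until $u$ finishes. Any two spans are therefore disjoint or nested, and they form a forest under inclusion. The \emph{position} $x_u\in(0,1)$ of a child $u$ of $v$ is the fraction of $v$ that is sent before $u$ starts.

\begin{Def}
To \emph{trim} $v$ to an interval $J_v\subseteq[0,1]$ of positive length is to send all of $v$, at rate $r_v^*/|J_v|$, in the time during which the base schedule sends the portion $J_v$ of $v$. The edge from $v$ to a child $u$ is \emph{covered} if $x_u$ is interior to $J_v$. A \emph{$k$-trimming} chooses an interval for every packet so that each downward path has at most $k-1$ covered edges.
\end{Def}

\begin{Lem}\label{Ltrim}
A $k$-trimming gives a feasible schedule of depth at most $k$.
\end{Lem}
\begin{proof}
Each packet uses a subset of its own time in the base schedule, so the schedule is feasible. The packets whose new spans contain a given instant lie on one downward path. Take any of them except the lowest. Its new span meets the old span of its child on that path, so it is sent both before and after that child. The edge to that child is thus covered.
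\end{proof}

Enlarging $J_v$ until each endpoint is $0$, $1$ or the position of a child covers no new edge and does not increase the energy. Call such intervals \emph{canonical}. Algorithm~\ref{Alg} finds the best $k$-trimming by dynamic programming.

\begin{algorithm}[htb]
\caption{\itshape The Trimming Scheduler}\label{Alg}
\begin{algorithmic}[1]
\STATE Compute the base schedule, its forest and the positions. Set $W(v,0)=\infty$ for all $v$.
\STATE From the leaves upward, for $j=1,\dots,k$, minimize over canonical intervals $J$:
\[
W(v,j)=\min_J\Big\{\tau_v|J|\,f_c\Big(\frac{r_v^*}{|J|}\Big)+\sum_{u:\,x_u\in\operatorname{int}J}W(u,j-1)+\sum_{u:\,x_u\notin\operatorname{int}J}W(u,j)\Big\},
\]
where $u$ ranges over the children of $v$.
\STATE Start from $W(v,k)$ at every root $v$, and trim each packet to its minimizing interval.
\end{algorithmic}
\end{algorithm}

Here $W(v,j)$ is the least energy of a $j$-trimming of the subtree of $v$. To bound it for the power law we use random trimmings, noting that trimming multiplies the energy of $v$ by $|J_v|^{-p}$. For real $n\ge1$, let $U_k(n)$ be the infimum of the numbers $U$ with the following property: every forest with at most $n$ nodes and arbitrary positions has a random $k$-trimming with $\mathbb E|J_v|^{-p}\le U$ for all $v$. Put $U_k(n)=0$ for $n<1$. Then $R_k(n)\le U_k(n)$. Choosing the longest interval between consecutive positions shows that $U_1(n)\le n^p$.

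\begin{Lem}\label{Lrec}
For integers $a\ge2$, $m\ge1$ and $1\le d<k$,
\begin{align}
U_k(n)&\le(a+m-1)^p+\frac1m\sum_{t\ge1}U_{k-1}(n/a^t),\label{rec1}\\
U_k(n)&\le(a+m-1)^p+\Pr\big[\mathrm{Bin}(\lfloor\log_an\rfloor,1/m)\ge d\big]\,U_{k-d}(n).\label{rec2}
\end{align}
\end{Lem}
\noindent Proof: Given in Appendix~\ref{Arec}.

A packet set with a bounded size ratio can be cut into small independent sets.

\begin{Lem}\label{Lsize}
For all integers $n\ge3$ and $k\ge1$, we have $\widetilde R_k(n)\le16^\alpha R_k(n)$.
\end{Lem}
\noindent Proof: Given in Appendix~\ref{Asize}.

\subsection{The Optimal Tradeoffs}
Define
\[
\mu=\mu(n,k)=\min\{m\in\mathbb N:\ m+m^2+\cdots+m^k\ge n\}.
\]

\begin{Theo}\label{T1}
Consider sets of at most $n$ packets.
\begin{itemize}
\item[(1)] Each set has a feasible schedule of depth at most $k$ that sends every $P_i$ at a constant rate of at most $\mu r_i^*$. For every $f$ and every $c\ge\mu$, we have $E_{k,c}\le E^*$.
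\item[(2)] For Shannon's function and every real $c$ with $1\le c<\mu$, the supremum of $E_{k,c}/E^*$ is infinite.
\item[(3)] For Shannon's function and $S>0$, consider only sets whose optimal signal-to-noise ratios $f(r_i^*)/\sigma^2$ are all at most $S$. The supremum of $E_k/E^*$ over these sets lies between $(2\mu^2)^{-k}(1+S)^{\mu-2}$ and $(1+S)^{\mu-1}$.
\end{itemize}
\end{Theo}
\noindent Proof: Given in Appendix~\ref{AT1}.

The required bandwidth factor is thus always an integer. For $1000$ packets it is $1000$ with one buffer, $32$ with two and $10$ with three. It reaches $2$ at nine buffers and stays there up to $999$. Part (3) shows that without extra bandwidth, and for fixed $k$ and $S$, the worst-case loss in decibels is $(1+o(1))\,n^{1/k}\cdot10\log_{10}(1+S)$.

For the power law, put $L=\ln n$ and
\[
z_k(n)=n^{1/Q_k},\qquad \phi_k(n)=z_k(n)\Big(1+\frac{q^k}{k+\ln z_k(n)}\Big),\qquad \psi(x)=1+\frac{x}{\ln(2+x)} .
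\]

\begin{Theo}\label{T2}
Let $f(r)=r^\alpha$. Uniformly over all integers $n\ge3$ and $k\ge1$,
\[
R_k(n)\asymp\widetilde R_k(n)\asymp\Phi_k(n)^{\alpha-1},\qquad
\Phi_k(n)=\begin{cases}\phi_k(n),&q^k\le L,\\[1mm]
\psi\Big(\dfrac{L}{1+k-\log_qL}\Big),&q^k>L.\end{cases}
\]
The lower bound is attained, up to a constant, by a set in which both the number of packets and the size ratio are at most $n$.
\end{Theo}
\noindent Proof: Given in Appendix~\ref{AT2}.

The first buffers are very effective. While $q^{2k}\le L$, the ratio is of order $n^{1/(q^k-1)}$. At $k=\log_qL+O(1)$ it has fallen to order $(L/\ln L)^{\alpha-1}$. There the fast decay stops, and for $k\ge2\log_qL$ the ratio is of order $\psi(L/k)^{\alpha-1}$. So $\Theta(\log\log n)$ buffers give a polylogarithmic ratio, but a constant ratio needs $\Theta(\log n)$.

The last theorem describes constant ratios more precisely. Let $K(n,R)$ be the least $k$ with $R_k(n)\le R$.

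\begin{Theo}\label{T3}
Let $f(r)=r^\alpha$ and $n\ge2$.
\begin{itemize}
\item[(1)] If $1\le R<2^p$ and $\theta=(2^p-R)/(2^p-1)$, then
\[
\theta(n-1)+1\ \le\ K(n,R)\ \le\ \theta n+\log_2n+2 .
\]
\item[(2)] If $R\ge2^p$, then $K(n,R)\le\log_2n+1$. Moreover $K(n,R)=\Omega(\log n)$, with a constant that depends on $R$ and $\alpha$.
\item[(3)] The lower and upper limits of $K(n,\rho^p)/\ln n$ as $n\to\infty$ are both $(1+o(1))/(\rho\ln\rho)$, where $o(1)$ refers to $\rho\to\infty$.
\end{itemize}
\end{Theo}
\noindent Proof: Given in Appendix~\ref{AT3}.

All energy upper bounds for at most $n$ packets come from trimmings, so Algorithm~\ref{Alg} attains them. It attains the bound for the size ratio when applied to each segment of Appendix~\ref{Asize}. As for its complexity, a node with $j$ children has $O((j+1)^2)$ canonical intervals, and prefix sums evaluate each in constant time. Together with \cite{LYY}, this gives $O(kN^2)$ arithmetic operations and evaluations of $f$.

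\section{Conclusion}
We have determined the worst-case cost of sending non-FIFO packets offline with $k$ reassembly buffers. For Shannon's function the bandwidth factor is exactly $\mu(n,k)$, and with fewer than $n$ buffers it is at least $2$. For the power law we found the energy ratio for every $k$, up to constants depending on $\alpha$, and showed that an energy ratio of $1+o(1)$ needs $(1-o(1))n$ buffers. We have not determined the constants in Theorem~\ref{T2}, or the exact coefficient of $\ln n$ in $K(n,R)$ for a given $R\ge2^{\alpha-1}$.

\appendices
\section{Proof of Lemma~\ref{Lreal}}\label{Areal}
Consider the finite zero-sum game in which one player picks a $k$-marking, the other picks a level below $h$, and the payoff is the average of $\kappa$ on that level. By hardness, its value $G$ exceeds $\rho^p$. The minimax theorem gives weights $w_0,\dots,w_{h-1}\ge0$, with sum $1$, under which the weighted sum of the level averages is at least $G$ for every $k$-marking.

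Put $w_h=0$ and $w_t'=w_t+\epsilon/(h+1)$, and let $N_t$ be the number of nodes of level $t$. In Definition~\ref{Dtree}, give each packet of level $t$ the size $b_t$ defined by
\[
b_t^\alpha/\ell_t^p=w_t'/N_t .
\]
Sending each packet at a constant rate in its private time shows that $E^*\le(1+\epsilon)(1-\epsilon)^{-p}$. In a schedule of depth at most $k$, Lemma~\ref{Lmark} shows that a packet $v$ of level $t<h$ costs at least $(1+\epsilon)^{-p}\kappa(v)w_t'/N_t$. Hence
\[
\frac{E_k}{E^*}\ge\frac{(1-\epsilon)^p}{(1+\epsilon)^\alpha}\,G .
\]
Letting $\epsilon\to0$ proves (1).

For (2), take $\epsilon=1/2$. The ratio is then at least $3^{-\alpha}G$, and there are at most $\prod_t(M_t+1)$ packets. Since $N_t\le1/\ell_t$,
\[
\frac{\ell_h^\alpha}{2(h+1)}\le b_t^\alpha\le\frac32 .
\]
The size ratio is therefore at most $3(h+1)/\ell_h\le6^h\prod_t(4M_t)=\vol(\mathbf M)$. \hfill$\Box$

\section{Proof of Lemma~\ref{Lrec}}\label{Arec}
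Let $n_v$ be the number of nodes in the subtree of $v$. Call a child $u$ of $v$, and the edge to it, \emph{heavy} if $n_u\ge n_v/a$, and \emph{light} otherwise. A node has at most $a-1$ heavy children. The subtree below the $t$-th light edge of a path from a root has at most $n/a^t$ nodes. In particular, a path has at most $\lfloor\log_an\rfloor$ light edges.

At each node, divide $[0,1]$ into $a+m-1$ equal parts. At least $m$ parts have no position of a heavy child in their interior. Fix $m$ such parts and choose $J_v$ uniformly among them, independently for different nodes. Heavy edges are never covered. The light edges of a path are covered independently, each with probability at most $1/m$.

Now, whenever an edge is the $d$-th covered edge on the path from its root, discard the choices in the subtree below it. Replace them by a random $(k-d)$-trimming of that subtree, chosen as in the definition of $U_{k-d}$. Every path then has at most $d+(k-d-1)=k-1$ covered edges.

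Fix a node $v$. If its choice was not replaced, then $|J_v|^{-p}=(a+m-1)^p$. Replacement requires $d$ covered edges above $v$ in the first round, which gives \eqref{rec2}. If $d=1$, the replacement starts below the $t$-th light edge with probability at most $1/m$. In that case the conditional expectation of $|J_v|^{-p}$ is at most $U_{k-1}(n/a^t)$, up to an arbitrarily small error. This gives \eqref{rec1}. \hfill$\Box$

\section{Proof of Lemma~\ref{Lsize}}\label{Asize}
Choose the unit of data so that all sizes lie in $[1,n]$, and put $b=n/10$. Take an optimal schedule, with rate $r(t)$. Cut the time axis into consecutive \emph{segments} that carry $b$ bits each, except that the last may carry fewer. For each packet, consider the first and the last segment in which it is sent. The segments strictly between these are \emph{interior} for it. They lie within its life time and carry exactly $b$ bits each.

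If a packet has at least a third of its bits in its first or last segment, assign it to such a segment and call it type~1. Each segment receives at most $3b$ packets of type~1.

Every other packet is of type~2 and has more than a third of its bits in interior segments. Distribute its whole size over its interior segments, in proportion to the bits it sends there. Each segment receives a load of at most $3b$. We round this distribution as in \cite{LST}. By shifting load around cycles, we may assume that the bipartite graph of positive packet--segment loads is a forest, with all totals unchanged. Root each tree at a segment. Assign a packet with one neighbor to that neighbor, and every other packet to one of its child segments. A segment then receives packets of total size at most $3b$, plus at most one more packet, namely its parent. So it receives at most $3b+1$ packets of type~2, of total size at most $3b+n=13b$.

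Clip the life time of each packet to its assigned segment. Each segment now defines a separate set of at most $6b+1\le n$ packets. We bound its minimum energy as follows. Split each interval of the segment on which the original packet and rate are constant in the proportion $3:13$, and use rate $16r(t)$. The first share serves the original packet, if that packet is of type~1 and is assigned here. The second share serves the packets of type~2, and it has total capacity $13b$ whenever there are any. Unused time is left idle. All packets finish, at no more than $16^\alpha$ times the original energy of the segment.

By the definition of $R_k(n)$, imposing depth $k$ in each segment costs a further factor of at most $R_k(n)$. Spans in different segments are disjoint, so the schedules can be concatenated. \hfill$\Box$

\section{Proof of Theorem~\ref{T1}}\label{AT1}
\emph{Upper bounds.} Put $n_0=0$ and $n_j=\mu+\cdots+\mu^j$, so that $n_j=\mu(n_{j-1}+1)$. We claim that for $j\ge1$, every tree with at most $n_j$ nodes has a $j$-trimming with $|J_v|\ge1/\mu$ for all $v$. We use induction on the number of nodes.

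At most $\mu-1$ children of the root have subtrees with more than $n_{j-1}$ nodes. Their positions divide $[0,1]$ into at most $\mu$ intervals. Trim the root to the longest one, which covers none of the edges to these children. By induction, their subtrees have suitable $j$-trimmings, and the other subtrees have suitable $(j-1)$-trimmings. If $j=1$, there are no other subtrees. This proves the claim.

Since $n\le n_k$, Lemma~\ref{Ltrim} gives the schedule in (1). If $c\ge\mu$, then $c|J_v|\ge1$, so the energy of $v$ satisfies
\[
\tau_v\,c|J_v|\,f\Big(\frac{r_v^*}{c|J_v|}\Big)\le\tau_vf(r_v^*).
\]
This completes (1). For $c=1$ and Shannon's function, the energy of $v$ grows by a factor of at most
\[
\frac{f(\mu r_v^*)}{\mu f(r_v^*)}=\frac1\mu\sum_{i=0}^{\mu-1}2^{2ir_v^*}\le(1+S)^{\mu-1},
\]
which is the upper bound in (3).

\emph{Lower bounds.} We may assume that $\mu\ge2$. Use Definition~\ref{Dtree} with $h=k$ and all $M_t=\mu-1$. By the minimality of $\mu$, the tree has at most $n$ nodes. Fix $r>0$, and give each packet a size equal to $r$ times the length of its private time. Sending at rate $r$ throughout $[0,1]$ is then feasible. It is optimal by Jensen's inequality, so $E^*=f(r)$, and all $r_i^*=r$ by strict convexity.

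Take a feasible schedule of depth at most $k$ and its marking from Lemma~\ref{Lmark}. Some internal node has no marked edge to a child, since otherwise we could follow $k$ marked edges from the root. The life time of this node has length $\ell\ge(\epsilon/\mu)^{k-1}$. It must send at least $(1-\epsilon)\ell r$ bits within a span of length at most $(1+\epsilon)\ell/\mu$. Therefore
\[
\frac{E_{k,c}}{E^*}\ge\Big(\frac\epsilon\mu\Big)^k\,\frac{f\big(\frac{1-\epsilon}{1+\epsilon}\cdot\frac\mu c\,r\big)}{f(r)} .
\]
If $c<\mu$, fix $\epsilon$ so small that the coefficient of $r$ exceeds $1$, and let $r\to\infty$. This proves (2). For (3), take $c=1$, $\epsilon=1/(2\mu)$ and $2^{2r}=1+S$. The coefficient of $r$ is then at least $\mu-1$, and $f((\mu-1)r)/f(r)\ge(1+S)^{\mu-2}$. \hfill$\Box$

\section{Proof of Theorem~\ref{T2}}\label{AT2}
We use three elementary facts. First, $q^{k-1}\le Q_k\le pq^k$ and $Q_k=1+qQ_{k-1}$. Second, $\psi$ is increasing, $\psi(x)\le2+x$, and $\psi(dx)\le d\psi(x)$ for $d\ge1$. Third,
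\begin{equation}\label{join}
\phi_k(n)\asymp\psi(L)\qquad\text{if } L\ge1\text{ and } q^k\asymp L,
\end{equation}
because then $z_k(n)\asymp1$ and $k+\ln z_k(n)\asymp\ln(2+L)$. By Lemma~\ref{Lsize}, it suffices to bound $U_k(n)$ from above and to construct the packet set in the last sentence of the theorem.

\subsection{Upper Bound}
\emph{Step 1.} We show that there is a constant $\Gamma\ge1$ with
\begin{equation}\label{upper}
U_k(n)\le\Gamma\,\phi_k(n)^p\qquad\text{for all }k\ge1\text{ and all real }n\ge1 .
\end{equation}
For $k=1$ this follows from $U_1(n)\le n^p$. Let $k\ge2$ and assume the bound for $k-1$. Write $z=z_k(n)$ and $D=1+q^k/(k+\ln z)$, so that $\phi_k(n)=zD$. We apply \eqref{rec1} with $a=m=\lceil\beta zD\rceil$, where the constant $\beta\ge2$ is fixed below.

Consider a term with $n'=n/m^t\ge1$. Since $(n/z)^{1/Q_{k-1}}=z^q$, we have
\[
z_{k-1}(n')=z^qe^{-s_t},\qquad s_t=\frac{\ln(m^t/z)}{Q_{k-1}}\ge\frac{(t-1)\ln m}{Q_{k-1}}\ge0 .
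\]
Put $w=\ln z_{k-1}(n')\ge0$. Then $\ln z\le w+s_t$, so $k+\ln z\le(2+s_t)(k-1+w)$. It follows that
\[
\phi_{k-1}(n')\le z^qe^{-s_t}(2+s_t)D\le2z^qD\,e^{-s_t/2}.
\]
Summing the geometric series with $1/(1-e^{-x})\le1+1/x$ gives
\begin{equation}\label{sum}
\sum_{t\ge1}U_{k-1}(n/m^t)\le\Gamma\,2^pz^\alpha D^p\Big(1+\frac{2q^k}{\ln m}\Big).
\end{equation}

Next, $k+\ln z=O(\ln(2zD))$. This is clear if $\ln z\ge k$. Otherwise $2D\ge2+q^k/k$, whose logarithm is $\Omega(k)$. As $m\ge2zD$, the last factor in \eqref{sum} is $O(D)$. Thus \eqref{rec1} yields
\[
U_k(n)\le\Big((4\beta)^p+\frac{C\,\Gamma}{\beta}\Big)(zD)^p,
\]
where $C$ does not depend on $\beta$ or $\Gamma$. The choices $\beta=\max\{2,2C\}$ and $\Gamma=2(4\beta)^p$ complete the induction. This settles the case $q^k\le L$.

\emph{Step 2.} Let $q^k>L$, and put $k_0=\max\{1,\lfloor\log_qL\rfloor\}\le k$. By \eqref{join} and \eqref{upper},
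\begin{equation}\label{k0}
U_{k_0}(n)=O(\psi(L)^p).
\end{equation}
This suffices if $k=k_0$. Otherwise put $d=k-k_0$ and $x=L/d$. Then $d\asymp1+k-\log_qL$, so $\Phi_k(n)\asymp\psi(x)$.

Since $\psi(x)\ln(2\psi(x))=\Omega(x)$, there is an integer $m\ge2$ with $m=O(\psi(x))$ and $m\ln m\ge2ex$. With $a=m$, the probability in \eqref{rec2} is at most $(eL/(dm\ln m))^d\le2^{-d}$. Using $\psi(L)\le d\psi(x)$, we obtain
\[
U_k(n)\le(2m)^p+O\big(2^{-d}d^p\psi(x)^p\big)=O(\psi(x)^p).
\]

\subsection{Lower Bound}
\emph{Step 1: a block of levels.} We claim that there is a constant $C_0\ge q$ with the following property. Let $k\ge1$, and let $n$ be real with $L=\ln n\ge C_0Q_k$. Put
\[
\rho_1=4^{-1/p}e^{-C_0}\phi_k(n).
\]
Then there is a sequence $\mathbf B$ with $\vol(\mathbf B)\le n$ such that, for every integer $d\ge0$ and every $\rho_1$-cheap marking of a tree whose sequence ends in $\mathbf B$,
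\begin{equation}\label{block}
\Pr[Y\ge d]\ge\tfrac12\text{ before the block}\quad\Longrightarrow\quad\Pr[Y\ge d+k]>0\text{ after it}.
\end{equation}

Define $z$ and $D$ as above, and put $\lambda=\ln z-C_0\ge0$. For $0\le i<k$, let
\[
D_i=1+\lfloor(D-1)(2q)^{-i}\rfloor,\qquad\text{so that}\qquad \tfrac12D(2q)^{-i}\le D_i\le D .
\]
Define
\[
\pi_0=\frac14,\qquad g_i=\rho_1\pi_i^{-1/p},\qquad \pi_{i+1}=\frac{\pi_iD_i}{4g_i}.
\]
Then $g_0=De^\lambda$ and $g_{i+1}=g_i(4g_i/D_i)^{1/p}$. By induction, $g_i\ge D\ge D_i$. The block has stages $i=0,\dots,k-1$, and stage $i$ consists of $D_i$ levels with branching number $\lceil2g_i\rceil\le3g_i$.

Suppose that $\Pr[Y\ge d+i]\ge2\pi_i$ before stage $i$, as holds for $i=0$. We show that $\Pr[Y\ge d+i+1]\ge2\pi_{i+1}$ after it. If not, this probability is less than $2\pi_{i+1}\le\pi_i$. As $Y$ is nondecreasing, the event $A_t=\{Y_{t-1}=d+i\}$ then has probability at least $\pi_i$ for each level $t$ of the stage. The events $A_t\cap\{X_t=1\}$ are disjoint, and each implies $Y\ge d+i+1$ after the stage. By Lemma~\ref{Lkey}, their total probability is at least $D_i\pi_i/(2g_i)=2\pi_{i+1}$, a contradiction. This proves \eqref{block}.

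It remains to bound the volume. Put $u_i=\ln(g_i/D)$. Then $u_0=\lambda$ and
\[
u_{i+1}\le qu_i+\frac{\ln8+i\ln(2q)}{p}.
\]
Hence $u_i\le q^i(\lambda+C_1)$, where $C_1=\sum_{j\ge0}q^{-j-1}(\ln8+j\ln(2q))/p$. Take $C_0\ge C_1$, so that $\lambda+C_1\le\ln z$. Then
\begin{align*}
\ln\vol(\mathbf B)&\le\sum_{i<k}\big(1+(D-1)(2q)^{-i}\big)\big(q^i(\lambda+C_1)+\ln(72D)\big)\\
&\le Q_k(\lambda+C_1)+k\ln(72D)+2(D-1)\big(\ln z+\ln(72D)\big).
\end{align*}
The first term equals $L-(C_0-C_1)Q_k$. Since $\ln(72D)=O(k)$ and $(D-1)(k+\ln z)=q^k$, the other terms are $O(Q_k)$, with a constant independent of $C_0$. So $\ln\vol(\mathbf B)\le L$ if $C_0$ is large enough. This proves the claim.

\emph{Step 2: the case $L\ge C_0Q_k$.} Here $q^k\le L$, so $\rho_1\asymp\Phi_k(n)$. A $k$-marking has $Y\le k-1$ on every path. So \eqref{block} with $d=0$ shows that $\mathbf B$ is $(k,\rho_1)$-hard, and Lemma~\ref{Lreal}(2) gives the required packet set.

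\emph{Step 3: the case $L<C_0Q_k$.} If $L<2C_0$, then $\Phi_k(n)=O(1)$ and a single packet suffices. Otherwise let $k'$ be the largest integer with $C_0Q_{k'}\le L/2$. Then $q^{k'}\asymp L$ and $d=k-k'\ge1$. Put $x=L/d$. We have $\Phi_k(n)\asymp\psi(x)$. Indeed, if $q^k>L$ then $d\asymp1+k-\log_qL$, and if $q^k\le L$ then $d=O(1)$ and \eqref{join} applies.

Let $\mathbf B$ be the block for $k'$ and $\sqrt n$. By \eqref{join}, its parameter satisfies $\rho_1\asymp\psi(L)$. Put $\rho=\eta\psi(x)$, where the constant $\eta\le1/2$ is small enough that $\rho\le\rho_1$. If $\rho<1$, a single packet again suffices, so assume $\rho\ge1$.

Put $g=2^{1/p}\rho$ and $h_0=\lfloor4gd\rfloor+1$. Let $\mathbf M$ consist of $h_0$ levels with branching number $\lceil2g\rceil$, followed by $\mathbf B$. Suppose that $\mathbf M$ has a $\rho$-cheap $k$-marking. If $\Pr[Y_{h_0}\ge d]<1/2$, then $\Pr[Y_{t-1}<d]\ge1/2$ for every $t\le h_0$. Lemma~\ref{Lkey} then gives
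\[
d\ge\mathbb E\min\{Y_{h_0},d\}=\sum_{t\le h_0}\Pr[Y_{t-1}<d,\ X_t=1]\ge\frac{h_0}{4g}>d,
\]
which is impossible. So $\Pr[Y_{h_0}\ge d]\ge1/2$. The marking is also $\rho_1$-cheap, so by \eqref{block} some path has $d+k'=k$ marked edges. This contradiction shows that $\mathbf M$ is $(k,\rho)$-hard.

Finally, $\rho\ge1$ implies $\psi(x)\ge2$, and hence $\rho\le2\eta x/\ln(2+x)$. Also $2\rho\le\psi(x)\le2+x$. The first $h_0$ levels therefore contribute at most
\[
h_0\ln(72g)=O\big(d\rho\ln(2\rho)\big)=O(\eta L)
\]
to $\ln\vol(\mathbf M)$. For small enough $\eta$ this is at most $L/2$, so $\vol(\mathbf M)\le n$. Lemma~\ref{Lreal}(2) completes the proof. \hfill$\Box$

\section{Proof of Theorem~\ref{T3}}\label{AT3}
\emph{Upper bounds in (1) and (2).} Let $0\le j\le n$ be an integer, and consider $N\le n$ packets. Leave a uniformly random set of $\min\{j,N\}$ packets untrimmed. Every other packet $v$ has at most one child $u$ with $n_u\ge n_v/2$, in the notation of Appendix~\ref{Arec}. Trim $v$ to a half of $[0,1]$ that does not cover the edge to this child. A path then has at most $j+\lfloor\log_2n\rfloor$ covered edges, and
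\[
\mathbb E|J_v|^{-p}\le2^p-(2^p-1)\,j/n\qquad\text{for every }v .
\]
Take $j=\lceil\theta n\rceil$ for (1) and $j=0$ for (2), and apply Lemma~\ref{Ltrim}.

\emph{Lower bound in (1).} Take $h=n-1$ and all $M_t=1$. A node has cost $1$ if the edge below it is marked, and $2^p$ otherwise. In every $k$-marking, the mean cost of the $n-1$ internal nodes is at least $2^p-(2^p-1)(k-1)/(n-1)$. If $k-1<\theta(n-1)$, this exceeds $R$. The sequence is then $(k,R^{1/p})$-hard, and $R_k(n)>R$ by Lemma~\ref{Lreal}(1).

\emph{Lower bounds in (2) and (3).} Write $R=\rho^p$. Take all $M_t=M$ and $h=\lfloor\log_{M+1}n\rfloor$, with $n$ large enough that $h\ge1$. The tree has at most $n$ nodes. If $R_k(n)\le\rho^p$, then Lemma~\ref{Lreal}(1) shows that a $\rho$-cheap $k$-marking exists. Summing \eqref{key} over $t$, with $A$ the sure event, gives
\[
k-1\ge\mathbb EY_h\ge\lfloor\log_{M+1}n\rfloor\Big(\frac1\rho-\frac1M\Big).
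\]
The choice $M=\lceil2\rho\rceil$ proves the lower bound in (2). The choice $M=\lceil\rho\ln\rho\rceil$ proves the lower bound in (3).

\emph{Upper bound in (3).} Fix a large $\rho$ and any $\delta>0$. Put
\[
a=\lceil\rho/\ln\rho\rceil,\qquad m=\lfloor\rho\rfloor-a,\qquad d=\Big\lceil(1+\delta)\frac{\log_an}{m}\Big\rceil,\qquad k=d+k_0,
\]
with $k_0$ as in \eqref{k0}. By the Chernoff bound, the probability in \eqref{rec2} is at most $n^{-\gamma}$, for some $\gamma>0$ that depends on $\rho$ and $\delta$. Hence
\[
U_k(n)\le(\rho-1)^p+O\big(n^{-\gamma}\psi(L)^p\big)\le\rho^p
\]
for all large $n$. Since $k_0=O(\log\log n)$ and $\delta$ is arbitrary,
\[
\limsup_{n\to\infty}\frac{K(n,\rho^p)}{\ln n}\le\frac1{m\ln a}=\frac{1+o(1)}{\rho\ln\rho}.
\]
\hfill$\Box$

\end{document}
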